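# MIN–MAX PAIR IMAGES FROM MONOTONE PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min–max normalization ties the candidates in a ranking together, so exact verification requires knowing which pairs of normalized values can occur at once. For raw values constrained by a finite, closed rational difference matrix with a negative entry, Anonymous (2026) proved that this pair image has worst-case complexity $\Theta(m)$ for $m$ candidates. The same work constructs the image in $O(m^2)$ arithmetic operations, as at most seven pieces with interval fibers. We give a shorter proof under the same hypotheses by following coordinatewise monotone paths of raw vectors. It shows that one piece suffices: the whole image has interval fibers in both directions, and its upper boundary is the envelope of three explicit polygonal chains. We also recover the complete top-$k$ verification theorem of that work for supplied piecewise-constant scores, including the case of nonnegative matrices. All operation counts exclude closure, profile construction and bit costs.

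## 1 INTRODUCTION

Ranking models often rescale a feature so that its extreme values within a query become zero and one. If the raw values are uncertain, the rescaled values cannot vary independently. Whether one candidate can overtake another is then a question about a planar set.

Let $r\in\mathbb R^m$ range over the *zone* $\mathcal P(B)=\{r: r_u-r_v\le B_{uv}\text{ for all }u,v\}$. The set in question is the *pair image*

$$\mathcal Q_{ij}=\{(z_i(r),z_j(r)):r\in\mathcal P(B)\},\qquad z_u(r)=\frac{r_u-\min r}{\max r-\min r},$$

with $z(r)=0$ for constant $r$. Fixing which candidates attain the extrema expresses it as a union of $O(m^2)$ polygons. Anonymous (2026, Theorem 2) showed that the union has only linear complexity when $B$ has a negative entry, and built a complete verifier on this fact (Theorem 3 there).

That proof, the only earlier one we know, starts from twelve inequalities in the reciprocal range. It splits the square into up to seven patches according to the limiting inequality and treats them with three kinds of projective chart. It then forms and clips a union of polygons in each chart, and justifies a fiber direction for each kind of patch.

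Our proof needs no scale inequalities, patches or clipping. It rests on the fact that lowering the other candidates can only raise a candidate's normalized value. This makes every fiber of the image an interval. It also moves the top of each fiber onto one explicit path or one face of the zone, where edges are easy to count.

The contributions are as follows. First, we prove the pair-image theorem for matrices with a negative entry, with one piece in place of seven and linear working storage in place of quadratic (Theorem 2). Second, we obtain the matching full-dimensional lower bound from the same path, without computing an entire image. Third, we deduce the verification theorem from a single sweep of the score cells (Theorem 3).

## 2 Difference Zones and Monotone Normalization

Throughout, $B$ is a finite rational matrix that is *closed*: $B_{uu}=0$ and $B_{uw}\le B_{uv}+B_{vw}$. Put $D=-\min B$, and call $B$ *signed* if $D>0$. Every vector in the zone has range at least $D$, so $z$ is continuous on a signed zone. Vector inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise. A scalar added to a vector is added to every coordinate.

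**Least and greatest vectors.** We use three standard facts (Dechter et al., 1991; Miné, 2001; de la Puente, 2013).

- **(Z1)** The zone is convex and is preserved by $\vee$, $\wedge$ and the addition of scalars.
- **(Z2)** Its least vector with $r_v\ge c$ is $c-B_{v\cdot}$. Its greatest vector with $r_v\le c$ is $c+B_{\cdot v}$.
- **(Z3)** Its least nonnegative vector is $p=\bigvee_v(-B_{v\cdot})$, and $\max p=D$.

Here $B_{v\cdot}$ is a row and $B_{\cdot v}$ is a column. Fact (Z1) holds for each constraint $r_u\le r_v+B_{uv}$ separately. In (Z2), membership is the triangle inequality, and extremality restates the constraints involving $v$. Fact (Z3) follows from the other two.

**Proposition 1** (Monotonicity). *If $r,w$ lie in a signed zone and $w-w_u\le r-r_u$, then $z_u(w)\ge z_u(r)$.*

*Proof.* We have $z_u(r)=\alpha/(\alpha+\beta)$ with $\alpha=r_u-\min r\ge0$ and $\beta=\max r-r_u\ge0$. Passing to $w$ does not decrease $\alpha$ and does not increase $\beta$. □

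Anonymous (2026, Proposition 1) uses this observation to bound a single coordinate. We apply it to pairs.

**Piecewise-affine functions.** These may jump and may take the value $-\infty$. We store the sorted breakpoints, the value at each, and a formula on each open gap. Merging two such lists gives their pointwise maximum in linear time, since two distinct affine formulas cross at most once per gap. The merge discards every point that is no longer a breakpoint.

A *chain* is a polygonal path in the plane whose first coordinate is monotone. Vertical edges and single points are allowed. Its *top function* gives its greatest height over each abscissa, and is $-\infty$ outside its extent. This function has at most one breakpoint per vertex.

## 3 Pair Images and Complete Verification

**Why jumps are allowed.** An example of Anonymous (2026) has the L-shaped image $(\{0\}\times[\frac12,1])\cup([0,\frac12]\times\{1\})$. It is nonconvex and has no interior, and its lower boundary function jumps at zero. The argument below covers such images without separate cases.

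**Theorem 2** (Signed pair images). *Let $B$ be finite, rational, closed and signed, and let $i\ne j$.*

*(a) For every interval $I$, the set $Y(I)=\{y:(x,y)\in\mathcal Q_{ij}\text{ for some }x\in I\}$ is an interval, possibly empty. The same holds with the coordinates exchanged. In particular, all vertical and horizontal fibers are intervals.*

*(b) There are rational piecewise-affine functions $f\le g$ on an interval $[x_-,x_+]$, with $O(m)$ breakpoints, such that*

$$\mathcal Q_{ij}=\{(x,y):x_-\le x\le x_+,\ f(x)\le y\le g(x)\}.$$

*Thus the image, including its lower-dimensional parts, is a disjoint union of $O(m)$ vertical segments and trapezoids, possibly degenerate.*

*(c) These functions can be computed in $O(m^2)$ arithmetic operations and comparisons, using $O(m)$ words besides $B$.*

*(d) For every $m\ge4$, some such matrix has a full-dimensional zone and a pair image with at least $m-3$ boundary edges.*

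For verification, each candidate $u$ has a *profile*. This is an ordered partition of $[0,1]$ into $P_u$ nonempty intervals, called cells, each with an exactly comparable score. Endpoints are rational and are marked as included or excluded; singletons are allowed. Candidate $u$ receives the score of the cell containing $z_u(r)$, and a fixed total priority breaks ties. Put

$$\ell(P)=1+\lceil\log_2(P+1)\rceil,\qquad C_{ij}=\min\{P_i+P_j,\ P_i\ell(P_j),\ P_j\ell(P_i)\}.$$

**Theorem 3** (Complete verification). *Suppose we are given a finite, closed rational matrix $B$, the profiles, and a set $S$ of $k$ candidates with $0<k<m$. Let $W_{ij}=m^2+C_{ij}$ if $B$ is signed, and $W_{ij}=C_{ij}$ otherwise. In*

$$O\Big(m^2+\sum_uP_u+\sum_{i\in S,\ j\notin S}W_{ij}\Big)$$

*arithmetic, comparison and word-RAM operations, one can either certify that $S$ is the top-$k$ set throughout $\mathcal P(B)$ or return a rational $r\in\mathcal P(B)$ for which it is not. The storage is $O(m+\sum_uP_u)$ words besides $B$.*

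The per-pair bound of Anonymous (2026) is $P_i+P_j$ for nonnegative matrices. For signed matrices it is the minimum of $m^2C_{ij}$, $m^2+P_iP_j$ and $m^2+N\ell(N)$, where $N=m+P_i+P_j$. Since $1\le C_{ij}\le P_i+P_j\le2P_iP_j$, Theorem 3 implies all of these bounds. Appendix A derives it from Theorem 2, which we now prove.

**Anchoring.** Translation does not change $z$, so we work in the compact convex set

$$Z=\{r\in\mathcal P(B):r_i=0\}.$$

Its least vector is $-B_{i\cdot}$ and its greatest is $G=B_{\cdot i}$. By Proposition 1, $z_i$ is nonincreasing on $Z$. The image $\mathcal Q_{ij}$ is compact, and its projection to the first axis is an interval $[x_-,x_+]$.

**Every fiber is an interval.** Take $r,r'\in Z$, and let $I_0$ be the closed interval between $z_i(r)$ and $z_i(r')$. For $\theta\in[0,1]$, let $\gamma_\theta:[0,1]\to Z$ follow the two segments

$$-B_{i\cdot}\ \longrightarrow\ (1-\theta)r+\theta r'\ \longrightarrow\ G,$$

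reaching the middle point at time $1/2$. This path is nondecreasing, so $z_i$ moves monotonically along it from $x_+$ to $x_-$. Hence the compact set

$$K=\{(\theta,\sigma)\in[0,1]^2:z_i(\gamma_\theta(\sigma))\in I_0\}$$

has a nonempty interval above every $\theta$.

It follows that $K$ is connected. Indeed, a partition of $K$ into two nonempty closed sets would keep each of these intervals whole, and so would project to such a partition of $[0,1]$. The continuous function $z_j(\gamma_\theta(\sigma))$ therefore takes on $K$ every value between $z_j(r)$ and $z_j(r')$. If $z_i(r),z_i(r')\in I$, then $I_0\subseteq I$, and all these values lie in $Y(I)$. Exchanging $i$ and $j$ completes the proof of (a).

Let $f(x)$ and $g(x)$ be the bottom and top of the fiber over $x$. Transposing $B$ replaces $r$ by $-r$ and $z$ by $1-z$, which exchanges bottoms and tops. For (b) and (c), it is therefore enough to treat $g$.

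**The top lies on a path or a face.** On $Z$ we have $-B_{ij}\le r_j\le T$, where $T=B_{ji}$. Define

$$L(t)=(-B_{i\cdot})\vee(t-B_{j\cdot})\quad(-B_{ij}\le t\le T),\qquad F=\{r\in Z:r_j=T\}.$$

The path $L$ is nondecreasing, lies in $Z$, and has $L(t)_j=t$. By (Z2), $L(t)$ is the least vector of the zone with $r_i\ge0$ and $r_j\ge t$. In particular,

$$L(t)\le r+\max\{0,t-r_j\}\qquad(r\in Z).\tag{1}$$

**Lemma 4** (Raising one coordinate). *For every $r\in Z$, some $w$ on the path $L$ or in the face $F$ has $z_i(w)=z_i(r)$ and $z_j(w)\ge z_j(r)$.*

*Proof.* Follow $L$ from $L(r_j)$ to $L(T)$, then follow the segment in $F$ from $L(T)$ to $r\vee L(T)$. By (1), every point $w$ on this route satisfies $w\le r+(w_j-r_j)$. Proposition 1 gives $z_j(w)\ge z_j(r)$. The route starts below $r$ and ends above $r$, so $z_i$ passes through the value $z_i(r)$. □

A vector $r\in Z$ with minimum $s$, maximum $h$ and $r_j=t$ has normalized pair

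$$\Phi(s,h,t)=\Big(\frac{-s}{h-s},\ \frac{t-s}{h-s}\Big).$$

This linear-fractional map sends segments in $\{h>s\}$ to segments or points. It remains to track the minimum and maximum on $L$ and on $F$.

**Extrema on the face.** Since $G_j=T$, the face $F$ consists of the zone vectors between $L(T)$ and $G$. Let $A=\{a:B_{\cdot a}\ge0\}$. If a zone vector $r$ has its minimum at $a$, then $a\in A$, because $B_{ua}\ge r_u-r_a\ge0$.

**Lemma 5** (Attainable extrema). *The set $M=\{(\min r,\max r):r\in F\}$ consists of the pairs $(s,h)$ with $\min L(T)\le s\le\min G$ and $h_-(s)\le h\le h_+(s)$, where*

$$h_-(s)=\max\{\max L(T),\ s+D\},\qquad h_+(s)=\max_{a\in A:\ L(T)_a\le s}\ \max_b\ \min\{G_b,\ s+B_{ba}\}.$$

*Moreover, $h_-\le h_+$ throughout this range of $s$.*

*Proof.* Call $a\in A$ admissible if $L(T)_a\le s$. Consider the zone vectors

$$w^-=L(T)\vee(s+p),\qquad w^a=G\wedge(s+B_{\cdot a}).$$

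Then $h_-(s)=\max w^-$, and $h_+(s)$ is the largest $\max w^a$ over admissible $a$. If $r\in F$ has minimum $s$ at $a$, then $s$ lies in the stated range, $a$ is admissible, and $w^-\le r\le w^a$ by (Z2) and (Z3). This gives one inclusion.

Conversely, fix $s$ in the range. An index minimizing $L(T)$ is admissible, so we can choose an admissible $a$ attaining $h_+(s)$. We have $w^a\ge L(T)$ by (Z2). We also have $w^a\ge s$, because $G\ge s$ and $a\in A$. By (Z3),

$$L(T)\le w^-\le w^a\le G,\qquad w^-\ge s,\qquad (w^a)_a\le s.$$

The segment from $w^-$ to $w^a$ thus lies in $F$ and has minimum $s$ throughout. Its maximum rises continuously from $h_-(s)$ to $h_+(s)$. □

**One count gives size and running time.** The next lemma uses the count of plateaus and jumps from Anonymous (2026, Appendix B.11). Because the count applies to every submatrix, it also gives the algorithm.

**Lemma 6** (Staircases). *Let $a$ and $b$ each range over at most $n$ indices. For rationals $\tau_a,c_b,e_{ba}$, the function*

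$$E(s)=\max_{a:\ \tau_a\le s}\ \max_b\ \min\{c_b,\ s+e_{ba}\},\qquad\max\varnothing=-\infty,$$

*is nondecreasing and has at most $3n$ breakpoints. It can be computed in $O(n^2)$ operations and $O(n)$ working words.*

*Proof.* Each term is nondecreasing, and terms are only added as $s$ grows. Away from the points $\tau_a$, the function is either locally $-\infty$ or continuous with slopes zero and one. Every other breakpoint is therefore an endpoint of a level set $\{E=c_b\}$. These level sets are intervals, so they have at most $2n$ endpoints.

To compute $E$, halve both index sets, solve the at most four subproblems in turn, and merge. Every subproblem obeys the size bound. The time thus satisfies $R(n)\le4R(\lceil n/2\rceil)+O(n)$, giving $R(n)=O(n^2)$. The lists held at any moment have total size $O(n+n/2+\cdots)=O(n)$. □

**Three chains determine the top.** Along $L$, the maximum has at most one breakpoint, and

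$$-\min L(t)=\max_b\min\{B_{ib},\ -t+B_{jb}\}.$$

This is Lemma 6 with $s=-t$ and a single threshold $-T$. Since $z_i$ is monotone along $L$, the image of $L$ is a chain with $O(m)$ edges.

By Lemma 5, the boundary of $M$ is covered by two paths in $M$. One follows the graph of $h_-$ and then the right side of $M$. The other follows the left side and then the graph of $h_+$, with its jumps filled in. Both are nondecreasing in $s$ and $h$, and both have $O(m)$ edges by Lemma 6. On $M$ we have $s\le0\le h$, so $-s/(h-s)$ is nonincreasing in both variables. Hence $\Phi(\cdot,\cdot,T)$ turns these paths into two more chains with $O(m)$ edges.

All three chains lie in $\mathcal Q_{ij}$, and we claim that they contain every point $(x,g(x))$. By Lemma 4, this point comes from $L$ or from $F$. In the second case, the points of $M$ producing $x$ have the form $\rho(-x,1-x)$, with $\rho$ in a compact set of positive numbers. Their second normalized coordinate is $x+T/\rho$. It is greatest at the smallest or the largest $\rho$, and both give boundary points of $M$. This proves the claim.

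Thus $g$ is the maximum of three top functions and has $O(m)$ breakpoints. Computing it takes a scan of $B$, two uses of Lemma 6 and a bounded number of linear passes, all in rational arithmetic. This proves (b) and (c).

**The same path gives the lower bound.** The image of every $L(t)$ lies on the boundary of $\mathcal Q_{ij}$, because no attainable pair exceeds it in both coordinates. Indeed, for $r\in Z$, inequality (1) and Proposition 1 give $z_i(r)\le z_i(L(t))$ if $r_j\ge t$, and $z_j(r)\le z_j(L(t))$ if $r_j\le t$.

Let $n=m-3$, and take distinct candidates $i,j,*,1,\dots,n$. Define a matrix $d$ with zero diagonal by

$$d_{i*}=n,\qquad d_{iv}=n+v,\qquad d_{jv}=2n-v\qquad(1\le v\le n),$$

with all other off-diagonal entries equal to $2n$. The off-diagonal entries lie in $[n,2n]$, so $d$ is closed. Let $e_*=2n$ and $e_u=0$ otherwise, and put $B_{uv}=d_{uv}+e_u-e_v$. This matrix is also closed, and $B_{i*}=-n<0$. The vector $e$ satisfies every off-diagonal constraint strictly, so the zone is full-dimensional.

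For $-2n\le t\le n$, the coordinates of $L(t)$ at $i,j,*$ are $0,t,n$. The others are

$$L(t)_v=-\min\{n+v,\ 2n-v-t\}\le0.$$

Fix $u\in\{1,\dots,n\}$ and let $t\in[n-2u-1,\ n-2u]$. The displayed minimum equals $n+u$ for $v=u$. It is at most $n+u$ for $v<u$ by its first term, and for $v>u$ by its second. Also $t\ge-(n+u)$. So $L(t)$ has minimum $-(n+u)$ and maximum $n$, and its image traces the nondegenerate vertical segment

$$\Big(\frac{n+u}{2n+u},\ \frac{t+n+u}{2n+u}\Big).$$

These $n$ boundary segments lie on distinct lines. This proves (d) and completes the proof of Theorem 2. □

## 4 Related Work

**Verification under shared normalization.** The problem, the linear bound with its tightness, and the original verification theorem are due to Anonymous (2026). We reuse that paper's monotonicity observation and its count of plateaus and jumps. Our lower-bound matrix adapts the shifted-distance construction of its experimental workloads. Appendix A follows it in using range queries and in treating nonnegative zones by order regions. Everything we need from that paper is proved here. The new steps are the fiber argument for the whole image and the reduction to one path and one face.

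**Difference constraints and tropical geometry.** Least and greatest solutions are basic to temporal networks and difference-bound matrices (Dechter et al., 1991; Miné, 2001). They also appear in the geometry of Kleene stars (de la Puente, 2013). The path $L$ is a tropical line segment in the sense of Develin & Sturmfels (2004).

**Planar geometry and topology.** Sets with interval fibers in both directions are called orthogonally convex, and describing them by monotone staircases is classical (Ottmann et al., 1984). The connectedness of $K$ is a standard argument about maps with connected fibers (Whyburn, 1942). Building an envelope by recursive merging is also standard (Sharir & Agarwal, 1995).

## 5 Conclusion and Limitations

For a signed zone, the pair image is the region between two piecewise-affine functions of linear size. Monotone paths explain both its fibers and its boundary.

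The results concern exact normalization, one uncertain scalar per candidate and supplied score profiles. As in the original theorems, closure, profile construction, bit costs and replay in an external scorer are additional. The lower bound concerns output size, not running time. We have not implemented the construction and make no claim about measured speed.

## A COMPLETE VERIFICATION: PROOF OF THEOREM 3

For $i\in S$ and $j\notin S$, call a pair of their cells $(I,J)$ *adverse* if $j$ outranks $i$ on those cells, with ties decided by priority. The set $S$ fails to be the top-$k$ set somewhere in the zone exactly when some adverse rectangle $I\times J$ meets its image $\mathcal Q_{ij}$.

We use one data structure. After linear-time, linear-space preprocessing of an array, a position of the minimum or maximum in any contiguous block can be found in constant word-RAM time (Bender & Farach-Colton, 2000). Build it once for each profile, and process the candidate pairs one at a time.

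### A.1 One sweep of the cells

**Lemma 7** (Cell sweep). *Let $R\subseteq[0,1]^2$ have the property in Theorem 2(a), and write $Y(I)$ and $X(J)$ for its two kinds of projection. Suppose that, for either $u\in\{i,j\}$, the projections of all cells of $u$ can be listed in $O(\kappa+P_u)$ operations. Then $O(\kappa+C_{ij})$ operations find an adverse rectangle meeting $R$ or show that none exists.*

*Proof.* Scan the cells $I$ of $i$ in order, skipping those with empty $Y(I)$. The cells of $j$ that meet $Y(I)$ form a block $J_{\alpha(I)},\dots,J_{\beta(I)}$. One range-maximum query decides whether any of them is adverse with $I$. Locating the blocks by binary search costs $O(P_i\ell(P_j))$.

Alternatively, move two pointers from each block to the next. For any $q$, we have $\beta(I)\ge q$ exactly when $I$ meets the interval $X(J_q\cup\dots\cup J_{P_j})$. Such cells $I$ are consecutive, so $\beta$ crosses each cell boundary at most twice. The same holds for $\alpha$, using prefixes. This method costs $O(P_i+P_j)$.

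Scanning $j$ instead, with binary search and range minima, costs $O(P_j\ell(P_i))$. Use the cheapest of the three methods. □

### A.2 Signed zones

Construct $\mathcal Q_{ij}$ and $\mathcal Q_{ji}$ by Theorem 2. To list the intervals $Y(I)$, merge the cell endpoints of $i$ with the breakpoints of $f$ and $g$. On each resulting point or open gap, both functions are affine. Thus $\inf f$ and $\sup g$, and whether they are attained, are found in constant time. Combining these within each cell gives $Y(I)$ with its exact endpoints. The other direction is symmetric, so Lemma 7 applies with $\kappa=m^2$.

**Recovering a witness.** When an adverse rectangle is found, intersect it with the $O(m)$ segments and trapezoids of the image. This gives a rational point $(x,y)\in\mathcal Q_{ij}\cap(I\times J)$. For candidates $a,b$ and an unknown range $\rho$, put

$$w=p\vee(\rho x-B_{i\cdot})\vee(\rho y-B_{j\cdot})\vee(\rho-B_{b\cdot}).$$

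This is the least nonnegative zone vector with $w_i\ge\rho x$, $w_j\ge\rho y$ and $w_b\ge\rho$. Impose

$$w_a\le0,\qquad w_i\le\rho x,\qquad w_j\le\rho y,\qquad\max w\le\rho.\tag{2}$$

If these conditions hold, they are equalities and $\rho\ge D>0$. Then $w$ has normalized pair $(x,y)$.

They do hold for some $a,b,\rho$. Translate any preimage of $(x,y)$ so that it has minimum $0$ at $a$ and maximum $\rho$ at $b$. That preimage dominates $w$, which gives (2).

Once $p$ and the row minima of $B$ are known, (2) consists of sixteen rational linear inequalities in $\rho$. Trying all pairs $a,b$ therefore finds a rational witness in $O(m^2)$ operations. This step is performed only once.

### A.3 Nonnegative zones

Suppose $B\ge0$, and write $u\preceq v$ when $B_{uv}=0$. By closure this is a preorder, and $u\preceq v$ forces $r_u\le r_v$. Compute representatives of its minimal and maximal equivalence classes once, in $O(m^2)$ operations and $O(m)$ words. Constant vectors are feasible and contribute $(0,0)$, with witness $r=0$.

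Call $(a,b)$ *valid* for $(x,y)\in[0,1]^2$ if assigning $0,x,y,1$ to $a,i,j,b$ is single-valued and order-preserving. A nonconstant preimage of $(x,y)$ has normalized value zero on some minimal class and one on some maximal class. It therefore supplies a valid pair of representatives.

Conversely, given a valid pair, let $\zeta_u$ be the largest value assigned to any $v\preceq u$, or zero if there is none. Then $\zeta$ is order-preserving, extends the assignment, and has minimum zero and maximum one. Validity forces $B_{ba}>0$, so $B$ has a least positive entry $\varepsilon$. The vector $\varepsilon\zeta$ lies in the zone and has normalized pair $(x,y)$. It is rational whenever $x$ and $y$ are.

It suffices to keep four minimal and four maximal representatives, or all of them when there are fewer. If a valid pair uses a discarded minimal representative $a$, one of the four kept ones is equivalent to none of $i,j,b$. None of $i,j,b$ precedes it, so it can replace $a$. The same argument then applies to $b$. Membership in $\mathcal Q_{ij}$ is thus decided in constant time.

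Validity depends only on the relative order of $0,x,y,1$. Hence $\mathcal Q_{ij}$ is a union of some of eleven convex regions: the four corners of the square, its four open sides, the open diagonal $x=y$, and the two open triangles. Test one point in each region. Each region that is present satisfies Lemma 7 with $\kappa=1$, and a hit gives a rational point and then a witness as above. The cost is $O(C_{ij})$ per pair.

Summing over $i\in S$ and $j\notin S$ gives the time bound in both cases. Only the profile structures and $O(m)$ further words are kept between pairs, and each pair uses $O(m+P_i+P_j)$ words. This proves Theorem 3. □
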